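\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A short proof of the Galtchouk--Sonin estimates for bounded submartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=Y+M$ be the Doob decomposition of a submartingale with
$0\leq X_n\leq 1$ and $X_0=Y_0=0$. Galtchouk and Sonin estimated
$\lim_n\sup_X Ef(Y_n)$ for three classes of increasing convex functions $f$
by solving a control problem. We obtain all their upper bounds from one
inequality: $Ef(Y_n)\leq f(\beta)$ whenever $f$ is increasing and convex,
$f'$ is log-concave, and $\beta>0$ satisfies $f(\beta)=f(0)+f'(\beta)$. Its
proof consists of one conditional expectation and one elementary integral.
A geometric series gives the matching lower bound for exponential $f$.
\end{abstract}

{\bf 1. Introduction.} Consider a submartingale $X=(X_n)_{n\geq 0}$ with
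respect to a filtration $(\mathcal F_n)_{n\geq 0}$, such that $X_0=0$ and
$0\leq X_n\leq 1$. The predictable part of its Doob decomposition $X=Y+M$ is
\[
Y_0=0,\qquad Y_n=\sum_{k=1}^n E(X_k-X_{k-1}\mid\mathcal F_{k-1}).
\]
Each term of this sum lies in $[0,1]$, so $Y$ is nondecreasing and
$0\leq Y_n\leq n$. We write $G$ for the class of these submartingales, on
arbitrary filtered probability spaces. A process given on a finite time
interval is kept constant afterwards.

The following example, which appears in \cite{GS} for $p=1/2$, shows that $Y$
need not be bounded. Take $0<p<1$ and a random variable $\tau$ with
$P(\tau=k)=p(1-p)^{k-1}$, $k\geq 1$. Put $X_n=\mathbf 1_{\{\tau\leq n\}}$ and
use the natural filtration. Then $Y_k-Y_{k-1}=p\mathbf 1_{\{\tau\geq k\}}$,
and so
\begin{equation}
Y_n=p\min(\tau,n). \label{example}
\end{equation}

To measure how large $Y$ can be, define for a nondecreasing function $f$ on
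$[0,\infty)$
\[
c(f)=\lim_n\,\sup_{X\in G}Ef(Y_n).
\]
The limit is monotone and may be infinite. The aim of this note is to give a
short proof of the main theorem of Galtchouk and Sonin \cite{GS}. Below,
``increasing'' means strictly increasing, and derivatives at $0$ are
one-sided.\medskip

{\bf Theorem 1.}

{\it (a) If $f(x)=e^{\lambda x}$, then $c(f)=1/(1-\lambda)$ for $0<\lambda<1$,
and $c(f)=\infty$ for $\lambda\geq 1$.}\smallskip

{\it (b) If $f(x)=x^m$ with real $m\geq 1$, then $c(f)\leq m^m$.}\smallskip

{\it (c) If $f$ is increasing and convex on $[0,\infty)$ and has a concave
derivative, then the equation
\begin{equation}
B=f(0)+f'(f^{-1}(B)) \label{B}
\end{equation}
has exactly one solution $B$ in $(f(0),\infty)$, and $c(f)\leq B$.}\medskip

{\bf Remark 1.} The condition $B>f(0)$ is not written in \cite{GS}. It is
automatic when $f'(0)>0$. When $f'(0)=0$, as for $f(x)=x^2$, equation
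(\ref{B}) has the additional root $f(0)$. This root has to be discarded, since
the process with $X_n=1$ for $n\geq 1$ gives $c(f)\geq f(1)>f(0)$.\medskip

The proof in \cite{GS} determines the structure of optimal actions in a Markov
decision process. It then reduces the Bellman equation to a scalar recursion by
the shift inequality $Ef(a+Y)\leq f(a+f^{-1}(Ef(Y)))$, and studies that
recursion for each class of functions.

The shortest earlier route to the upper bounds that we know goes through
Garsia's inequality
\begin{equation}
Ef(Y_n)\leq f(0)+Ef'(Y_n), \label{garsia}
\end{equation}
a case of the Garsia--Neveu lemma \cite{G,N}; see also \cite{LLP,KM}. One
proves (\ref{garsia}) by summation by parts, or by stopping $Y$ at each level
and integrating over the levels. The unknown law of $Y_n$ then appears on both
sides, and a second argument must remove $Ef'(Y_n)$. This term can be absorbed
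in case (a), estimated by H\"older's inequality in case (b), and estimated by
Jensen's inequality in case (c). The pathwise version in \cite{BS} uses Young's
inequality in place of H\"older's.

We avoid this second estimate of an expectation by starting $Y$ at a suitable
point $\beta$ instead of $0$. The proof has three steps and uses none of the
results just cited.\medskip

{\bf A}. For every $\beta\geq 0$ the process
$f(\beta+Y_n)-X_nf'(\beta+Y_n)$ is a supermartingale with initial value
$f(\beta)$.\medskip

{\bf B}. Suppose that $f'$ is log-concave and that $\beta>0$ solves
\begin{equation}
f(\beta)=f(0)+f'(\beta). \label{beta}
\end{equation}
Then the supermartingale lies above $f(Y_n)$, because of the {\it pointwise
shift inequality}
\begin{equation}
f(y)\leq f(\beta+y)-f'(\beta+y),\qquad y\geq 0. \label{shift}
\end{equation}

{\bf C}. Each of the constants $1/(1-\lambda)$, $m^m$ and $B$ is the number
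$f(\beta)$. The lower bound in (a) comes from (\ref{example}).\medskip

Step A is a supermartingale form of (\ref{garsia}), and we do not claim it as
new. The process is of the type introduced by Az\'ema and Yor \cite{AY}, and
bounding a functional by an explicit supermartingale is Burkholder's method
\cite{Bu}. Log-concavity of $f'$ is the condition by which Gordon, Molchanov
and Sonin characterized the smooth functions satisfying the shift inequality
(see \cite[Section 3]{GS}). Our contribution is the use of the shift
(\ref{shift}), which we have not met in the literature and which yields the
three bounds at once.

Sections 2, 3 and 4 carry out steps A, B and C. Section 5, which is not needed
for Theorem 1, concerns a problem posed in \cite{GS}.\bigskip

{\bf 2. A supermartingale.}\medskip

{\bf Lemma 1.} {\it Let $f$ be nondecreasing, convex and continuously
differentiable on $[0,\infty)$. For all $X\in G$, $\beta\geq 0$ and $n\geq 0$,}
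\[
E\,[f(\beta+Y_n)-f'(\beta+Y_n)]\leq f(\beta).
\]

Proof. Put $Z_n=\beta+Y_n$ and $V_n=f(Z_n)-X_nf'(Z_n)$. Each $V_n$ is bounded,
since $0\leq Y_n\leq n$. For $n\geq 1$ the variable $Z_n$ is
$\mathcal F_{n-1}$-measurable, and
$E(X_n\mid\mathcal F_{n-1})=X_{n-1}+Z_n-Z_{n-1}$. Hence
\begin{align*}
E(V_n\mid\mathcal F_{n-1})
&=\bigl[f(Z_n)+(Z_{n-1}-Z_n)f'(Z_n)\bigr]-X_{n-1}f'(Z_n)\\
&\leq f(Z_{n-1})-X_{n-1}f'(Z_{n-1})=V_{n-1}.
\end{align*}
Here we used that a convex function lies above its tangents, that
$X_{n-1}\geq 0$, and that $f'(Z_n)\geq f'(Z_{n-1})$. Thus
$EV_n\leq V_0=f(\beta)$. Finally $V_n\geq f(Z_n)-f'(Z_n)$, because $X_n\leq 1$
and $f'\geq 0$. \hfill$\square$\bigskip

{\bf 3. The pointwise shift inequality (\ref{shift}).}\medskip

If $f$ is increasing, convex and differentiable on $[0,\infty)$, then $f'$ is
continuous, and it is positive on $(0,\infty)$.\medskip

{\bf Lemma 2.} {\it Let $f$ be increasing, convex and differentiable on
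$[0,\infty)$, with $\log f'$ concave on $(0,\infty)$. If $\beta>0$ solves
(\ref{beta}), then (\ref{shift}) holds and $c(f)\leq f(\beta)$.}\medskip

Proof. Fix $y\geq 0$. By concavity of $\log f'$, the ratio $f'(s+y)/f'(s)$ is
nonincreasing in $s>0$. Therefore
\[
f(\beta+y)-f(y)=\int_0^\beta f'(s+y)\,ds
\geq\frac{f'(\beta+y)}{f'(\beta)}\int_0^\beta f'(s)\,ds=f'(\beta+y),
\]
where the last equality is (\ref{beta}). This proves (\ref{shift}).
Substituting $y=Y_n$ and applying Lemma 1, we get $Ef(Y_n)\leq f(\beta)$ for
all $X\in G$ and all $n$. \hfill$\square$\medskip

{\bf Remark 2.} For the first two classes, (\ref{shift}) can also be seen
directly. For $f(x)=e^{\lambda x}$ with $0<\lambda<1$ it is an identity. For
$f(x)=x^m$ and $\beta=m$ it reads $y^m\leq y(m+y)^{m-1}$.\bigskip

{\bf 4. The solution of equation (\ref{beta}). Proof of Theorem 1.}\medskip

In all three cases $f'$ is log-concave on $(0,\infty)$, being
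$\lambda e^{\lambda x}$, $mx^{m-1}$, or a positive concave function. By
Lemma 2, for the upper bounds we only have to solve (\ref{beta}).\medskip

(a) For $0<\lambda<1$, equation (\ref{beta}) reads
$e^{\lambda\beta}=1+\lambda e^{\lambda\beta}$. Its root is positive, and
$f(\beta)=1/(1-\lambda)$.

For the lower bound let $0<\lambda\leq 1$ and take the process (\ref{example}).
We have $Y_n=pk$ on $\{\tau=k\}$ for $k\leq n$, and
$e^{\lambda pk}\geq(1+\lambda p)^{k-1}$. Letting $n\to\infty$, we find
\[
c(f)\geq\sum_{k=1}^\infty p\,[(1-p)(1+\lambda p)]^{k-1}
=\frac{1}{1-\lambda+\lambda p}.
\]
As $p\to 0$, this gives $c(f)\geq 1/(1-\lambda)$ for $\lambda<1$ and
$c(f)=\infty$ for $\lambda=1$. The case $\lambda>1$ follows from
$e^{\lambda x}\geq e^x$, $x\geq 0$.\medskip

(b) Equation (\ref{beta}) reads $\beta^m=m\beta^{m-1}$. So $\beta=m$ and
$f(\beta)=m^m$.\medskip

(c) The solutions $B>f(0)$ of (\ref{B}) are the numbers $f(\beta)$, where
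$\beta$ is a positive zero of the continuous convex function
\[
h(t)=f(t)-f(0)-f'(t).
\]
Convexity of $f$ gives $h(t)\leq(t-1)f'(t)<0$ for $0<t<1$. Concavity of $f'$
gives $\int_0^2f'(s)\,ds\geq f'(0)+f'(2)$, so $h(2)\geq 0$. Hence $h$ has a
zero $\beta\in[1,2]$. Being convex and negative on $(0,1)$, it has no other
positive zero. Thus $B=f(\beta)$ exists and is unique, and $c(f)\leq B$ by
Lemma 2. \hfill$\square$\bigskip

{\bf 5. The problem of exact constants.}\medskip

Problem 2 of \cite{GS} asks for the precise value of $c(f)$ in cases (b) and
(c). To our knowledge, the sharp upper bound below goes back to Kikuchi
\cite{K}, and for integer powers to Meyer's energy inequalities \cite{M}. We
record it because it also follows from Lemma 1, when the shift $\beta$ is
replaced by an exponentially distributed one.\medskip

{\bf Proposition 1.} {\it For every nondecreasing convex function
$f:[0,\infty)\to\mathbb R$,
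\[
c(f)=\int_0^\infty f(t)e^{-t}\,dt,
\]
where both sides may be infinite. In particular, $c(f)=\Gamma(m+1)$ for
$f(x)=x^m$, $m\geq 1$.}\medskip

Proof. Such a function $f$ is continuous and bounded below. For the upper bound
we may assume that the integral is finite. Then
\[
g(y)=\int_0^\infty f(t+y)e^{-t}\,dt=e^y\int_y^\infty f(s)e^{-s}\,ds
\]
is nondecreasing, convex and continuously differentiable, and $g-g'=f$.
Lemma 1, applied to $g$ with $\beta=0$, gives $Ef(Y_n)\leq g(0)$.

For the lower bound, (\ref{example}) and monotone convergence give
$c(f)\geq Ef(p\tau)$. As $p\to 0$, we have
$P(p\tau>t)=(1-p)^{\lfloor t/p\rfloor}\to e^{-t}$ for all $t\geq 0$. Fatou's
lemma for convergence in distribution now yields
$c(f)\geq\int_0^\infty f(t)e^{-t}\,dt$. \hfill$\square$

\end{document}
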